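# Loss of admissibility in discounted policy iteration for discrete-time systems with additive and multiplicative noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper investigates whether discounted policy iteration, with exact policy evaluation and a stabilizing initial gain, preserves mean-square stability of linear systems with additive noise and a scalar multiplicative noise. A system with 13 states, two inputs and identity weights is constructed whose optimal gain is zero and stabilizing for every discount factor $\gamma\in(0,1)$. For every such $\gamma$ and every finite set of positive integers, some stabilizing initial gain makes the iterates fail to stabilize exactly at the indices in that set. Hence no discount threshold and no number of iterations guarantee stability uniformly over initial gains. On a second fixed system, for every $\gamma$ close to one, a stabilizing initial gain with undiscounted cost at most $(1-\gamma)^{-3}$ is followed by $\Omega(\ln\frac1{1-\gamma})$ consecutive destabilizing iterates. This matches an upper bound up to a constant factor. Without multiplicative noise, and for $\gamma$ close to one, only the first $n-1$ iterates of a system of order $n$ can fail to stabilize.

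## I. Introduction

Policy iteration (PI) underlies many reinforcement learning methods for the linear quadratic regulator (LQR) [2], [3]. Online versions apply every iterate to the system, so the stability of the intermediate gains matters as much as that of the limit. For undiscounted costs, a stabilizing initial gain is followed only by stabilizing gains [2]. Under additive noise, a discount factor is often introduced to keep the cost finite, and this guarantee is lost.

Most results on discounting concern the optimal policy. The authors of [4] showed that it is stabilizing when the discount factor is close to one. Sharper conditions and a damped, stability-preserving PI were given in [6], and a stochastic example with a destabilizing optimal gain appears in [7]. In [8], the discount factor was increased along the iterations. The closest result on the iterates at a fixed discount factor is [5]. For deterministic systems, it proves stability after a number of iterations that is logarithmic in the initial cost, but gives no lower bound. Lower bounds for PI on finite Markov decision processes, such as [9], use a growing number of states and do not concern stability.

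Lai, Xiong and Shu [1] studied discounted PI under additive and multiplicative noises, and called a gain admissible if it is mean-square stabilizing. Their Lemma 6 states that, given an admissible initial gain, all iterates are admissible when the discount factor is large enough. The justification refers to the threshold of [4] for the optimal gain, which does not involve the initial gain. This raises three questions. Can the threshold be chosen from the system and weights alone? If not, does a fixed number of iterations restore admissibility? Does a long run of admissible iterates guarantee that the later ones are admissible?

This paper answers all three questions negatively. Firstly, upper bounds on the last inadmissible iteration are derived by adapting known arguments. Secondly, one fixed system is shown to realize every finite pattern of inadmissible iterations at every discount factor (Theorem 1). On this system, PI reduces exactly to Newton's method for a complex quadratic, which is conjugate to squaring by a classical observation of Cayley [10]. Thirdly, the logarithmic upper bound is shown to be attained on another fixed system as the discount factor tends to one (Theorem 2). That construction uses the slow convergence of Newton's method near a marginally stable solution [11]. To the best of our knowledge, both theorems are new.

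*Notation:* Inequalities between symmetric matrices are in the semidefinite order, and $\|\cdot\|$ is the spectral norm. The Euclidean norm is $|\cdot|$, the expectation is $\mathrm E$, and $\mathrm j=\sqrt{-1}$. The space $\mathbb C^3$ is identified with $\mathbb R^6$, and $e_1=(1,0,0)^\top$. A superscript $+$ marks a gain parameter after one PI step.

## II. Problem description

Consider the system
$$x_{k+1}=Ax_k+Bu_k+(Cx_k+Du_k)d_k+w_k, \tag{1}$$
where $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The noises $d_k\sim\mathcal N(0,1)$ and $w_k\sim\mathcal N(0,W)$, $W>0$, are all independent. The one step cost is $x^\top Qx+u^\top Ru$ with $R>0$ and, after scaling, $Q\ge I$. For a gain $L$ and a discount factor $\gamma$, define
$$\mathcal V_L(P)=(A+BL)^\top P(A+BL)+(C+DL)^\top P(C+DL),$$
$$\mathcal T_L(P)=Q+L^\top RL+\gamma\mathcal V_L(P).$$
Let $\rho(L)$ be the spectral radius of $\mathcal V_L$.

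**Definition 1.** A gain $L$ is *admissible* if $\rho(L)<1$. Equivalently, under $u=Lx$ and $w\equiv0$, one has $\mathrm E|x_k|^2\to0$ from every initial state.

**Lemma 1** (see [12]). *Let $\gamma\in(0,1]$. Then $\gamma\rho(L)<1$ if and only if $\gamma\mathcal V_L(P)<P$ for some $P>0$. In this case, the stochastic Lyapunov equation (SLE) $P=\mathcal T_L(P)$ has a unique solution $P_\gamma(L)>0$, and the iterates of $\mathcal T_L$ converge to it from every symmetric matrix.*

For admissible $L$, call $\kappa(L)=\|P_1(L)\|$ its undiscounted cost. Given $\gamma\in(0,1)$ and an admissible $L^{(0)}$, the PI of [1, Algorithm 1] is
$$
\begin{aligned}
P^{(i)}&=P_\gamma(L^{(i)}),\\
L^{(i+1)}&=-\gamma(R+\gamma B^\top P^{(i)}B+\gamma D^\top P^{(i)}D)^{-1}(B^\top P^{(i)}A+D^\top P^{(i)}C).
\end{aligned}\tag{2}
$$
Thus $L^{(i+1)}x$ minimizes the Q-function $x^\top Qx+u^\top Ru+\gamma\mathrm E(x_1^\top P^{(i)}x_1)$ over $u$, where $x_1$ is the successor of $(x,u)$ with $w=0$. Since $w$ affects neither (2) nor admissibility, it is omitted from the examples. The object of this paper is the set
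$$\mathcal I=\{i\ge1:\ L^{(i)}\text{ is not admissible}\}.$$

**Lemma 2** ([1], [2]). *All iterates satisfy $\gamma\rho(L^{(i)})<1$. Moreover, $P^{(i+1)}\le\mathcal T_L(P^{(i)})$ for every $L$, and in particular $P^{(i+1)}\le P^{(i)}$. The iterates converge to the positive definite solution $P^*$ of the stochastic algebraic Riccati equation and to its gain $L^*$.*

*Proof.* By construction, $\mathcal T_{L^{(i+1)}}(P^{(i)})\le\mathcal T_L(P^{(i)})$ for every $L$. The choice $L=L^{(i)}$ gives $\mathcal T_{L^{(i+1)}}(P^{(i)})\le P^{(i)}$, so Lemma 1 applies to $L^{(i+1)}$. Iterating this monotone map gives $P^{(i+1)}\le\mathcal T_{L^{(i+1)}}(P^{(i)})$. The decreasing limit solves the Riccati equation, whose positive definite solution is unique [1, Lemma 5]. ∎

The next lemma collects the guarantees against which the examples are measured. Part 1) is the valid reading of [1, Lemma 6(3)], and part 2) adapts the argument of [5] to system (1).

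**Lemma 3.** *Fix an admissible gain $\bar L$ and let $\bar\kappa=\kappa(\bar L)$. For every admissible $L^{(0)}$, with $\kappa=\kappa(L^{(0)})$, the following properties hold:*

1. *If $(1-\gamma)\kappa<1$, then $\mathcal I$ is empty.*
2. *If $(1-\gamma)\bar\kappa\le1/2$, then $L^*$ is admissible and every $i\in\mathcal I$ satisfies $i\le\bar\kappa\ln\big(2\bar\kappa(1-\gamma)\kappa\big)$.*
3. *If $C=0$ and $D=0$, there is $\gamma_0<1$, depending only on $(A,B,Q,R)$, such that $\mathcal I\subseteq\{1,\dots,n-1\}$ for all $\gamma\in(\gamma_0,1)$.*

*Proof.* If $P=P_\gamma(L)$ satisfies $(1-\gamma)\|P\|<1$, then $\gamma\mathcal V_L(P)\le P-I<\gamma P$, so $L$ is admissible. This is the test of [1, Lemma 4]. Part 1) follows from $P^{(i)}\le P^{(0)}\le\kappa I$.

Let $\bar P=P_1(\bar L)$. Then $I\le\bar P$ and $\mathcal V_{\bar L}(\bar P)\le(1-1/\bar\kappa)\bar P$. By Lemma 2,
$$P^{(i)}\le\mathcal T_{\bar L}^{\,i}(P^{(0)})\le(1+\kappa e^{-i/\bar\kappa})\bar P,\qquad P^*\le\bar P .$$
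The test now gives part 2).

For part 3), the reachable subspace $\mathcal X$ is invariant under every $A+BL$. The eigenvalues on $\mathbb R^n/\mathcal X$ do not depend on $L$, so they are stable. Choose $L_d$ with $(A+BL_d)^n=0$ on $\mathcal X$. For $i\ge n$, the bound $P^{(i)}\le\mathcal T_{L_d}^{\,i}(P^{(0)})$ gives $x^\top P^{(i)}x\le\kappa_d|x|^2$ on $\mathcal X$, where $\kappa_d$ depends only on $(A,B,Q,R)$. An eigenvector $x\in\mathcal X+\mathrm j\mathcal X$ of $A+BL^{(i)}$ with eigenvalue of modulus at least one would satisfy $x^*P^{(i)}x\ge|x|^2+\gamma x^*P^{(i)}x$. This is impossible when $(1-\gamma)\kappa_d<1$. ∎

**Remark 1.** With exact Q-function evaluation, the model-free Algorithm 2 of [1] generates the gains (2) and applies each of them to the system. The examples below therefore apply to it as well.

## III. Prescribed losses of admissibility

In this section, one system is shown to realize every finite set $\mathcal I$. It consists of a complex part, on which PI doubles an angle, and a scalar part, whose stability is decided by a binary digit of that angle.

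Let the state be $(s,r,\xi)\in\mathbb C^3\times\mathbb C^3\times\mathbb R$ and the input be $(u,v)\in\mathbb R^2$. Take $Q=I$, $R=I$ and
$$
\begin{aligned}
s_{k+1}&=r_k+d_k\,(0,\xi_k,v_k)^\top,\\
r_{k+1}&=\tfrac12(1-\mathrm jd_k)s_k+\tfrac12(1+\mathrm jd_k)u_ke_1,\\
\xi_{k+1}&=v_k .
\end{aligned}\tag{3}
$$
This is a real system of the form (1) with $n=13$ and $m=2$.

Fix $\gamma\in(0,1)$ and a complex row vector $\ell=(1,\ell_2,\ell_3)$. Consider the gains
$$u=\operatorname{Re}(Gs),\quad v=\lambda\xi,\qquad G=\frac{4z}{\gamma^2}\,\ell,\quad z=\frac{\omega}{\omega-1},\quad|\omega|\le\frac{\gamma^2}{16}. \tag{4}$$
Write $\sigma=\ell s$.

**Lemma 4.** *The gain (4) is admissible if and only if $|\lambda|<1$. Moreover, $\rho(L)\ge\lambda^2$.*

*Proof.* Since $\xi_k=\lambda^k\xi_0$, only sufficiency needs proof. Note that
$$\mathrm E(1\pm\mathrm jd)^2=0,\qquad \mathrm E|1\pm\mathrm jd|^2=2. \tag{5}$$
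Because $|G_1|\le4/15$, one has $|u|\le|\sigma|/2$. Hence
$$\mathrm E|\ell r_{k+1}|^2\le\tfrac58\mathrm E|\sigma_k|^2,\qquad \mathrm E|\sigma_{k+1}|^2=\mathrm E|\ell r_k|^2+O(\xi_k^2).$$
If $|\lambda|<1$, then $\mathrm E|\sigma_k|^2$ and $\mathrm Eu_k^2$ tend to zero. The identities $\mathrm E|r_{k+1}|^2=\frac12(\mathrm E|s_k|^2+\mathrm Eu_k^2)$ and $\mathrm E|s_{k+1}|^2=\mathrm E|r_k|^2+O(\xi_k^2)$ complete the proof. ∎

**Lemma 5.** *Suppose the gain (4) satisfies $\gamma\rho(L)<1$. Then the next iterate has the form (4), with the same $\ell$ and with $\omega^+=\omega^2$. The solution of the SLE is the quadratic form*
$$V(s)+|r|^2+\gamma V(r)+p\xi^2,$$
*where $p>0$ and*
$$V(s)=c_0|s|^2+\operatorname{Re}(\tau\sigma^2)+\nu|\sigma|^2,\qquad c_0=\frac{1+\gamma/2}{1-\gamma^2/2}, \tag{6}$$
$$\tau=\frac{8h}{\gamma^4}\,\frac{\omega^2}{1-\omega^2},\qquad \nu=\frac{8h}{\gamma^4}\,\frac{|\omega|^2(1-|\omega|^2)}{(1-\gamma^2/2)|1-\omega^2|^2}. \tag{7}$$
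*Here $h>0$ depends only on $\gamma$ and $\omega$. If $\omega\ne0$, then $\nu>|\tau|$.*

*Proof.* The map $\mathcal T_L$ preserves forms that are block diagonal in $(s,r,\xi)$. By Lemma 1, the solution is block diagonal, and its $r$-block is $|r|^2+\gamma V(r)$. The Q-function splits into parts in $(s,u)$, in $r$ and in $(\xi,v)$.

Write $V(s)=s^*Xs+\operatorname{Re}(s^\top Ys)$ with $X$ Hermitian and $Y$ complex symmetric. This decomposition is unique, and $X>0$. By (5), the part of the Q-function in $(s,u)$ is
$$(1+\tfrac\gamma2)|s|^2+\tfrac{\gamma^2}2s^*Xs+hu^2+\gamma^2u\operatorname{Re}(e_1^\top Ys),\qquad h=1+\tfrac\gamma2+\tfrac{\gamma^2}2X_{11}.$$
Its minimizer is $u=\operatorname{Re}(G^+s)$ with $G^+=-\gamma^2e_1^\top Y/(2h)$.

Put $F=G-2G^+$. At $u=\operatorname{Re}(Gs)$, the last two terms of the Q-function sum to $h\operatorname{Re}(Gs)\operatorname{Re}(Fs)$. Separating the Hermitian and symmetric parts of the SLE gives
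$$Y=\tfrac h4(G^\top F+F^\top G),\qquad (1-\tfrac{\gamma^2}2)s^*Xs=(1+\tfrac\gamma2)|s|^2+\tfrac h2\operatorname{Re}(\overline{Gs}\,Fs). \tag{8}$$
Substituting $Y$ into $G^+$ cancels $h$ and yields
$$G^+=-\tfrac{\gamma^2}4\,(G_1G-G_1G^+-G_1^+G).$$
Let $z^+=\gamma^2G_1^+/4$. The first component gives
$$z^+=\frac{z^2}{2z-1},$$
which is Newton's map for $z^2-z$. The full equation reads $(1-z)G^+=(z^+-z)G$, so $G^+=4\gamma^{-2}z^+\ell$. Also $z^+/(z^+-1)=(z/(z-1))^2$, that is, $\omega^+=\omega^2$.

It follows that $F=4\gamma^{-2}z'\ell$ with $z'=z/(1-2z)$. Direct substitution gives
$$zz'=\frac{\omega^2}{1-\omega^2},\qquad\operatorname{Re}(\bar zz')=\frac{|\omega|^2(1-|\omega|^2)}{|1-\omega^2|^2},$$
so (8) becomes (6) and (7). The identity $X_{11}=c_0+\nu$ gives a linear equation for $h$ with a nonzero constant term. It determines $h$ and does not involve $\ell$ or $\lambda$. Finally, for $\omega\ne0$,
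$$\frac{\nu}{|\tau|}\ge\frac{1-|\omega|^2}{(1+|\omega|^2)(1-\gamma^2/2)}>1 .$$
This completes the proof. ∎

**Theorem 1.** *Consider system (3) and any $\gamma\in(0,1)$. The optimal gain is $L^*=0$, which is admissible. Moreover, the following properties hold:*

1. *For every finite set $\mathcal J$ of positive integers, there is an admissible $L^{(0)}$ such that $\mathcal I=\mathcal J$, and $\rho(L^{(i)})>1$ for all $i\in\mathcal J$.*
2. *For every $\rho_0<1/\gamma$, there is $i_0$ such that, for every $N\ge i_0$, some admissible $L^{(0)}$ gives $\rho(L^{(i)})>\rho_0$ for all $i_0\le i\le N$.*

*Proof.* By Lemma 5, the part of the Q-function in $(\xi,v)$ is
$$c_1(\xi^2+v^2)+\gamma pv^2+\gamma\big(\operatorname{Re}(\tau\sigma^2)+\nu|\sigma|^2\big),\qquad \sigma=\ell_2\xi+\ell_3v, \tag{9}$$
where $c_1=1+\gamma c_0$. For $\omega=0$ one has $\tau=\nu=0$ and $\lambda^+=0$. Thus the zero gain is a fixed point of (2), and it is admissible by Lemma 4. Hence $L^*=0$.

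For $\omega_0\neq0$, let $\omega_i=\omega_0^{2^i}$, let $\tau_i,\nu_i$ be given by (7) at $\omega_i$, and put $\alpha_i=\nu_i+\operatorname{Re}\tau_i>0$. These numbers do not depend on $\ell$. By (7), $\operatorname{Im}\tau_{i-1}$ has the sign of $\operatorname{Im}\omega_i$.

*Part 1).* Let $N=\max\mathcal J$, with $N=0$ for the empty set. Choose
$$\omega_0=\frac{\gamma^2}{16}e^{\mathrm j\pi\varphi},\qquad\varphi=2^{-N-1}+\sum_{i\in\mathcal J}2^{-i}.$$
For $1\le i\le N$, the number $2^i\varphi$ modulo $2$ lies in $(1,2)$ if $i\in\mathcal J$, and in $(0,1)$ otherwise. For $i>N$ it is an integer. Therefore $\operatorname{Im}\tau_{i-1}$ is negative for $i\in\mathcal J$, positive for the other $i\le N$, and zero for $i>N$.

For $\delta\in(0,1)$, take $\ell_2=-1/\delta-\mathrm j$, $\ell_3=1/\delta$ and $\lambda_0=1-\delta$. This gain is admissible by Lemma 4. In (9), one has $\sigma=(v-\xi)/\delta-\mathrm j\xi$. With $\Delta_i=(\lambda_i-1)/\delta$, policy evaluation and policy improvement become
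$$(1-\gamma\lambda_i^2)p_i=c_1(1+\lambda_i^2)+\gamma\big(\alpha_i\Delta_i^2+2\Delta_i\operatorname{Im}\tau_i+\nu_i-\operatorname{Re}\tau_i\big), \tag{10}$$
$$\lambda_{i+1}=\frac{\alpha_i-\delta\operatorname{Im}\tau_i}{\alpha_i+\delta^2(c_1/\gamma+p_i)}. \tag{11}$$

Let $\delta\to0$ with $i$ fixed. If $\Delta_i$ stays bounded, then $1-\gamma\lambda_i^2\to1-\gamma>0$, so $p_i$ stays bounded by (10). Then (11) gives
$$\Delta_{i+1}\to-\operatorname{Im}\tau_i/\alpha_i . \tag{12}$$
Since $\Delta_0=-1$, induction proves (12) for every $i$.

Hence one sufficiently small $\delta$ gives $\lambda_i>1$ for $i\in\mathcal J$, and $0<\lambda_i<1$ for the other $i\le N$. For all $i>N$, equation (11) with $\operatorname{Im}\tau_{i-1}=0$ gives $0<\lambda_i<1$, whatever the value of $\delta$. Lemma 4 proves part 1).

*Part 2).* Choose $\mu>1$ with $\rho_0<\mu^2<1/\gamma$. Take $\omega_0=\gamma^2/16$, $\ell_2=-\mu/\delta$, $\ell_3=1/\delta$ and $\lambda_0=0$. Now $\sigma=(v-\mu\xi)/\delta$, and (9) gives
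$$(1-\gamma\lambda_i^2)p_i=c_1(1+\lambda_i^2)+\frac{\gamma\alpha_i(\lambda_i-\mu)^2}{\delta^2},\qquad\lambda_{i+1}=\frac{\mu\alpha_i}{\alpha_i+\delta^2(c_1/\gamma+p_i)}.$$
By induction, as $\delta\to0$ each $\lambda_i$ tends to a limit $\bar\lambda_i\in[0,\mu)$, where
$$\bar\lambda_{i+1}=\frac{\mu}{1+\gamma(\mu-\bar\lambda_i)^2/(1-\gamma\bar\lambda_i^2)}.$$
Consequently,
$$\frac{\mu-\bar\lambda_{i+1}}{\mu-\bar\lambda_i}=\frac{\gamma\mu(\mu-\bar\lambda_i)}{2\gamma\mu(\mu-\bar\lambda_i)+1-\gamma\mu^2}<\frac12 .$$
Thus $\bar\lambda_i^2>\rho_0$ for all $i$ from some $i_0$ on. Given $N$, choose $\delta$ small enough and apply Lemma 4. ∎

**Remark 2.** Neither part can be strengthened in its range. Since the iterates converge to an admissible gain, $\mathcal I$ is always finite, so part 1) describes exactly the sets that occur. The bound $1/\gamma$ in part 2) is the one imposed by Lemma 2.

**Remark 3.** The pattern in part 1) persists under small arbitrary perturbations of $L^{(0)}$. Choose $i_1>N$ and $\eta>0$ such that policy improvement maps every $P$ with $P^*\le P\le P^{(i_1)}+\eta I$ to an admissible gain. The iterates up to $i_1$ depend continuously on $L^{(0)}$ and satisfy $\rho\ne1$. All later iterates are admissible by monotonicity.

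## IV. Lower bound on the number of iterations

The initial gains in Theorem 1 grow very fast with $N$, because $\omega_i$ decays doubly exponentially. In this section, the logarithmic bound of Lemma 3 is shown to be attained.

The idea is to prevent quadratic convergence. Two weakly damped integrators take turns in having the larger cost. A gain $\theta$ that balances these costs therefore changes sign at every iteration. Its persistent error lets another gain $K$ shrink by only a constant factor per iteration. In turn, $K$ makes control of the integrators expensive and keeps them weakly damped.

The system has six subsystems, each with one scalar input:

- a mixer with state $y=(y_0,y_1,y_2)$ and input $u_0$;
- two relays with states $\eta_a$ and inputs $u_a$, $a=1,2$;
- two integrators with states $\xi_a$ and inputs $v_a$, $a=1,2$;
- a test subsystem with state $\xi_0$ and input $v_0$.

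Each subsystem state $\chi$ has two buffers $\chi',\chi''$ of the same dimension. The notation $\chi\Leftarrow f_1,\dots,f_4$, with missing terms equal to zero, means
$$\chi(k+1)=\chi'(k)+d_k\chi''(k),\quad\chi'(k+1)=f_1(k)+d_kf_2(k),\quad\chi''(k+1)=f_3(k)+d_kf_4(k).$$
Let $M$ be a large absolute constant, to be fixed in Lemma 7, and let $\varepsilon=M^{-2}$. The system is
$$
\begin{aligned}
y&\Leftarrow\varepsilon(u_0,y_1,y_2),\ \ (u_1,\eta_1,0),\ \ (u_2,\eta_2,0),\ \ (0,-\xi_0,v_0-\xi_0),\\
\xi_1&\Leftarrow\xi_1+v_1,\ \ u_0-y_0,\ \ \sqrt M\,u_2,\\
\xi_2&\Leftarrow\xi_2+v_2,\ \ u_0+y_0,\ \ \sqrt M\,u_1,\\
\eta_1&\Leftarrow v_1,\qquad\eta_2\Leftarrow v_2,\qquad\xi_0\Leftarrow v_0,
\end{aligned}\tag{13}
$$
with $Q=I$ and $R=I$. It has $n=24$ and $m=6$.

For $\delta>0$, put $\sigma=y_1+y_2/\delta$ and $\mu=1+\delta$. Consider the gains
$$u_0=\theta y_0+K\sigma,\qquad u_a=K_a\eta_a,\qquad v_a=-g_a\xi_a,\qquad v_0=\lambda\xi_0 . \tag{14}$$
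Write $\beta=\gamma^2$, $q=1+1/\gamma$ and $q'=q/(1-\beta\varepsilon^2)$.

**Lemma 6.** *Let $\gamma\in(0,1]$, and let the gain (14) satisfy $\gamma\rho(L)<1$. Then the SLE is block diagonal. After adding $|\chi|^2/\gamma$, its subsystem blocks are*
$$p_0y_0^2+2p_1y_0\sigma+p_2\sigma^2+q'(y_1^2+y_2^2),\qquad r_a\eta_a^2,\qquad h_a\xi_a^2,\qquad p_3\xi_0^2 .$$
*The next iterate has the form (14) with the same $\delta$. With*
$$h=h_1+h_2,\quad H=1+\beta h+\beta\varepsilon^2p_0,\quad H_a=1+\beta p_0+\beta Mh_{3-a},\quad\tilde r_a=1+\beta r_a,$$
*policy improvement is*
$$\theta^+=\frac{\beta(h_1-h_2)}H,\quad K^+=-\frac{\beta\varepsilon^2p_1}H,\quad K_a^+=-\frac{\beta p_1}{H_a},\quad\frac1{g_a^+}=1+\frac{\tilde r_a}{\beta h_a}, \tag{15}$$
$$\lambda^+=\frac{\mu p_2/\delta^2+q'}{p_2/\delta^2+q'+p_3+1/\beta}, \tag{16}$$
*and policy evaluation is*
$$
\begin{aligned}
(1-\beta\varepsilon^2\theta^2)p_0&=q+\theta^2+\beta h_1(\theta-1)^2+\beta h_2(\theta+1)^2,\\
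(1-\beta\varepsilon^2\theta)p_1&=H(\theta-\theta^+)K,\\
(1-\beta\varepsilon^2)p_2&=HK^2+2\beta\varepsilon^2p_1K,\\
r_a&=q+\beta(p_2+q')+2\beta p_1K_a+H_aK_a^2,
\end{aligned}\tag{17}
$$
$$h_a=\frac{q+\tilde r_ag_a^2}{1-\beta(1-g_a)^2}, \tag{18}$$
$$(1-\beta\lambda^2)p_3=q+\lambda^2+\beta\big(p_2(\lambda-\mu)^2/\delta^2+q'(1+(\lambda-1)^2)\big). \tag{19}$$
*Conversely, a solution of (17)–(19) with nonnegative blocks gives a positive definite solution of the SLE.*

*Proof.* Every quadratic form $V$ satisfies $\mathrm EV(f_1+df_2)=V(f_1)+V(f_2)$, and each term $f$ in (13) involves one subsystem only. Hence $\mathcal T_L$ preserves block diagonal forms. If $V_\chi$ is the block of $\chi$, then each of its buffers has the block $|\cdot|^2+\gamma V_\chi$.

Put $U_\chi=V_\chi+|\cdot|^2/\gamma$. After adding $|\chi|^2/\gamma$, the Q-function of a subsystem with state $\chi$ and input $u$ is
$$q|\chi|^2+u^2+\beta\sum_fU_{t(f)}(f). \tag{20}$$
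The sum runs over the terms $f$ in (13) formed from $(\chi,u)$, and $t(f)$ is the subsystem that receives $f$. The mixer block stays in the span of $y_0^2$, $y_0\sigma$, $\sigma^2$ and $y_1^2+y_2^2$ under iteration of $\mathcal T_L$.

For the mixer, a relay, an integrator and the test subsystem, the sums in (20) are, respectively,
$$
\begin{aligned}
&h_1(u_0-y_0)^2+h_2(u_0+y_0)^2+\varepsilon^2\big(p_0u_0^2+2p_1u_0\sigma+p_2\sigma^2+q'(y_1^2+y_2^2)\big),\\
&(p_0+Mh_{3-a})u_a^2+2p_1u_a\eta_a+(p_2+q')\eta_a^2,\\
&h_a(\xi_a+v_a)^2+r_av_a^2,\\
&p_3v_0^2+p_2(v_0-\mu\xi_0)^2/\delta^2+q'\big(\xi_0^2+(v_0-\xi_0)^2\big).
\end{aligned}
$$
Minimizing (20) gives (15) and (16). Substituting (14) gives (17)–(19). For the converse, (20) shows that nonnegative blocks satisfy $U_\chi\ge q|\chi|^2$, so $V_\chi\ge|\chi|^2$. ∎

From now on, let $\gamma\in[0.9,1)$, $\delta=(1-\gamma)/M$ and $T=|K|/\varepsilon^2$.

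**Definition 2.** Let $\{a,b\}=\{1,2\}$. The gain (14) is *$a$-regular* if

- (R1) $\ \frac12\le(-1)^a\theta\le1$ and $|\lambda-1|\le\delta$;
- (R2) $\ \frac T{2M}\le|K_a|\le\frac{2T}M$ and $\frac T5\le|K_b|\le T$;
- (R3) $\ g_a\le M^{-2}g_b$ and $g_b\le M^{-3}T^{-2}$;
- (R4) $\ T\ge M^2$ and $g_a\ge1-\gamma^2$.

**Lemma 7.** *For a sufficiently large absolute constant $M$, every $a$-regular gain $L$ has the following properties:*

1. *If $\lambda=1-\delta$, then $L$ is admissible and $\kappa(L)=O\big(MT^2/(g_a\delta^2)\big)$.*
2. *If $\gamma\rho(L)<1$, then the next iterate satisfies (R1)–(R3) with $a$ and $b$ exchanged, and*
$$T^+\ge M^{-4}T,\qquad g_1^+\ge g_1/5,\qquad g_2^+\ge g_2/5,\qquad\lambda^+\ge1+\delta/2 .$$

*Proof.* The constants in $O(\cdot)$ and $\asymp$ are absolute. The symbol $o(1)$ refers to $M\to\infty$, uniformly in $\gamma$ and in the gain. The index $c$ ranges over $\{1,2\}$.

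For arbitrary $h_1,h_2\ge0$, equations (17) give, in turn,
$$
\begin{gathered}
p_0=O(1+h),\qquad H=(1+\beta h)(1+O(\varepsilon^2)),\qquad|\theta^+|\le1,\\
p_1=O(H|K|),\qquad p_2=HK^2(1+O(\varepsilon^2)),\qquad r_c=O(MHT^2).
\end{gathered}\tag{21}
$$
Since $1-\beta\le g_c\le1$, one has $g_c\le1-\beta(1-g_c)^2\le3g_c$. The right-hand side of (18) therefore lies between
$$\tfrac13(q/g_c+\tilde r_cg_c)\quad\text{and}\quad q/g_c+\tilde r_cg_c,\qquad\text{where }\ \tilde r_cg_c=O(M^{-2}H) \tag{22}$$
by (R3). These bounds also hold when the equations are written for the same gain with discount factor one.

*Part 1).* Use discount factor one. Given $h_1,h_2\ge0$, the mixer equation is a stable Lyapunov equation with nonnegative data, because $\varepsilon<1$ and $|\theta|\le1$. Its solution and the resulting $r_c$ are nonnegative.

By (21) and (22), equations (17) and (18) define a continuous map of the square $[0,6/g_a]^2$ into itself for large $M$. This map has a fixed point $(h_1,h_2)$. Since $\lambda=1-\delta$, equation (19) gives $0<p_3=O((1+p_2)/\delta)$. Lemmas 6 and 1 prove admissibility, and (21) gives the cost bound.

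*Part 2).* By (22), (R3) and (R4),
$$h_a\ge\frac2{3g_a}\ge\tfrac23M^5T^2\ge\tfrac23M^9,\qquad h_b\le\frac3{M^2g_a}+O(M^{-2}H)=O(M^{-2}h). \tag{23}$$
Thus $h_a=h(1+o(1))$ and $H=\beta h(1+o(1))$. By (15), $(-1)^b\theta^+=1-o(1)$, which together with $|\theta^+|\le1$ gives the first condition in (R1).

The first equation of (17) gives $p_0=(1+|\theta|)^2H(1+o(1))$. Using (23) and $0.81\le\beta<1$, one obtains
$$1.8H\le H_a\le4.1H,\qquad H_b=MH(1+o(1)). \tag{24}$$
Moreover, $|\theta-\theta^+|=1+|\theta|-o(1)$. The second equation of (17) then yields
$$\varepsilon^2T\le T^+=\beta|p_1|/H\le3\varepsilon^2T. \tag{25}$$
Since $|K_c^+|=T^+H/H_c$, equation (24) proves (R2) with $a$ and $b$ exchanged.

Next, $|K|=T/M^4$. By (21), (24) and (R2), the term $H_cK_c^2$ dominates the equation for $r_c$. Hence
$$\tilde r_a\asymp hT^2/M^2,\qquad\tilde r_b\asymp MhT^2 .$$
Combining these estimates with (15), (23) and $T\ge M^2$ gives
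$$g_a^+\asymp M^2/T^2,\qquad g_b^+=O(M^{-3}T^{-2}).$$
Therefore $g_b^+/g_a^+=O(M^{-5})$ and, by (25), $g_a^+(T^+)^2=O(M^{-6})$. For large $M$, this proves (R3) with $a$ and $b$ exchanged.

The bound $h_c\ge\tilde r_cg_c/3$ from (22) gives
$$g_c^+\ge\frac{\beta g_c}{3+\beta g_c}\ge\frac{g_c}5 .$$

It remains to treat $\lambda$. Equations (21) and (23) give $p_2\ge1$. Since $|\lambda-1|\le\delta\le(1-\gamma)/2$, one has $1-\beta\lambda^2\ge(1-\gamma)/2$. Thus (19) gives $p_3=O(p_2/(1-\gamma))$, and (16) gives
$$0<\mu-\lambda^+\le\frac{\mu\delta^2(q'+p_3+1/\beta)}{p_2}=O\Big(\frac{\delta^2}{1-\gamma}\Big)=O(\delta/M).$$
Hence $1+\delta/2\le\lambda^+\le1+\delta$ for large $M$. This completes the proof. ∎

**Theorem 2.** *Consider system (13), with $M\ge5$ fixed as in Lemma 7. There are constants $c_2>0$ and $\gamma_0<1$ such that, for every $\gamma\in(\gamma_0,1)$, the optimal gain is admissible and some admissible $L^{(0)}$ with $\kappa(L^{(0)})\le(1-\gamma)^{-3}$ gives*
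$$\rho(L^{(i)})\ge1+c_2(1-\gamma)\qquad\text{for all }\ 1\le i\le c_2\ln\frac1{1-\gamma}.$$
*Consequently, over admissible initial gains with $\kappa(L^{(0)})\le(1-\gamma)^{-3}$, the worst-case number of inadmissible iterates and the worst-case last inadmissible index are both $\Theta(\ln\frac1{1-\gamma})$ as $\gamma\to1$.*

*Proof.* Put $T_0=(1-\gamma)^{-1/5}$, and choose $L^{(0)}$ of the form (14) with
$$\theta=-1,\quad K=\varepsilon^2T_0,\quad K_1=\frac{T_0}M,\quad K_2=T_0,\quad g_1=\frac1{M^5T_0^2},\quad g_2=\frac1{M^3T_0^2},\quad\lambda=1-\delta .$$
For $\gamma$ close to one, this gain is 1-regular. By Lemma 7, it is admissible, and its cost is at most a constant depending on $M$ times $(1-\gamma)^{-14/5}$. This is at most $(1-\gamma)^{-3}$ for $\gamma$ close to one.

Let $N=\lfloor\ln\frac1{1-\gamma}/(25\ln M)\rfloor$. For $\gamma$ close to one,
$$M^{-4N}T_0\ge(1-\gamma)^{-1/25}\ge M^2,\qquad5^{-N}g_1\ge M^{-5}(1-\gamma)^{11/25}\ge1-\gamma^2 .$$
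By Lemmas 2 and 7, condition (R4) therefore persists for $N$ steps. The iterates are alternately 2-regular and 1-regular, and $\lambda_i\ge1+\delta/2$ for $1\le i\le N$.

The test subsystem is autonomous. Started with zero buffers, it satisfies $\xi_0(2k)=\lambda_i^k\xi_0(0)$. Hence
$$\rho(L^{(i)})\ge\lambda_i\ge1+\frac{1-\gamma}{2M}.$$
Take $c_2=\min\{1/(2M),1/(25\ln M)\}$. The admissibility of $L^*$ and the matching upper bound follow from Lemma 3, part 2), with any fixed admissible $\bar L$. ∎

**Remark 4.** The margin in Theorem 2 has the largest possible order, since $\rho(L^{(i)})<1/\gamma$. By Lemma 3, part 3), neither Theorem 1 nor Theorem 2 can hold for a fixed system without multiplicative noise.

## V. Numerical example

In this section, the formulas of Section III are evaluated for $\gamma=0.7$ and $\mathcal J=\{1,3\}$. Then $\varphi=11/16$ and $|\omega_0|=0.030625$. Writing $\omega_i=|\omega_i|e^{\mathrm j\psi_i}$, equations (7) and (12) give
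$$\lim_{\delta\to0}\frac{\lambda_i-1}\delta=\frac{-\sin\psi_i}{\cos\psi_i-|\omega_i|+(1-|\omega_i|)/(1-\gamma^2/2)} .$$

| $i$ | $\psi_i$ | limit of $(\lambda_i-1)/\delta$ | $L^{(i)}$ for small $\delta$ |
|---|---|---|---|
| 0 | $11\pi/16$ | $-1$ (chosen) | admissible |
| 1 | $11\pi/8$ | $0.983$ | inadmissible |
| 2 | $3\pi/4$ | $-1.145$ | admissible |
| 3 | $3\pi/2$ | $0.755$ | inadmissible |
| $\ge4$ | $\pi$ or $0$ | $0$, from below | admissible |

The algorithm leaves the admissible set twice, although the open-loop system is mean-square stable and the discounted cost never increases.

## VI. Conclusions

In this paper, the admissibility of the iterates of discounted PI has been investigated under exact policy evaluation. One fixed system with a scalar multiplicative noise realizes every finite pattern of inadmissible iterates at every discount factor. The threshold in [1, Lemma 6] must therefore depend on the initial gain. On a second fixed system, the logarithmic bound on the last inadmissible iteration is attained up to a constant factor when $\gamma\to1$ and the initial cost is at most $(1-\gamma)^{-3}$. For fixed $\gamma$, that index has been shown to be unbounded, but its exact order in the initial cost has not been determined here.
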